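\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\D}{\mathcal D}
\newcommand{\ds}{\mathbf d}
\newcommand{\s}{\mathbf s}
\newcommand{\Sys}{\mathbf S_{\D}}
\newcommand{\Beh}{\mathbf B}
\newcommand{\Cl}{\mathcal C}
\newcommand{\Lr}{\mathcal L_\rho}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\W}{\mathbf W}
\newcommand{\m}{\mathfrak m}
\newcommand{\sm}{\overline{\mathfrak m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sat}[2]{\llbracket #1\rrbracket_{#2}}
\newcommand{\target}{\mathbf{target}}
\newcommand{\brink}{\mathbf{brink}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{EvTL: Expressive Completeness and the Cost of Exact Robustness}
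\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Castiglioni, Loreti and Tini proved that the distance induced by their Evolution Temporal Logic (EvTL) is the symmetrised evolution metric.
We strengthen this from pairs of systems to arbitrary classes of systems.
For a fixed penalty function and finitely many observation times, a function into $[-1,1]$ is a uniform limit of EvTL robustness functions if and only if it is non-expansive for that metric.
The same holds for negation-free formulae and the evolution hemimetric itself.
Moreover, every formula has an equivalent one, of size $2^{O(1/\eps)}$, whose robustness is within $\eps$ of the true signed distance to a change of verdict.
We prove lower bounds when the penalty is time-independent and onto $[0,1]$, and time $0$ and some later time are observed.
Approximating all non-expansive functions of systems then takes formulae of size $2^{\Theta(\Lambda/\eps)}$ as $\eps\to0$, where $\Lambda$ is the sum of the discount factors at positive times.
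The signed distance can require size $2^{\Omega(1/\eps)}$ already for formulae with two atoms, and for one such formula no equivalent formula captures it within any constant factor.
\end{abstract}

\section{Introduction}

A cyber-physical system acts in an uncertain environment, so its state at a given time is described by a probability distribution.
The Evolution Temporal Logic (EvTL) of Castiglioni, Loreti and Tini~\cite{EvTL} specifies requirements on the sequence of these distributions.
Its atoms compare the current distribution with a \emph{reference} distribution, through a penalty function $\rho$ and a Wasserstein hemimetric.
A formula $\varphi$ gives a system $\s$, at time $\tau$, a \emph{robustness} $\sat{\varphi}{\s,\tau}\in[-1,1]$.
The main theorem on the logic \cite[Theorem~1]{EvTL} is
\begin{equation}\label{eq:source}
\sup_{\varphi\in\Lr,\ \tau\in\OT}\bigl|\sat{\varphi}{\s_1,\tau}-\sat{\varphi}{\s_2,\tau}\bigr|
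=\max\{\m(\s_1,\s_2),\m(\s_2,\s_1)\}.
\end{equation}
Here $\Lr$ is the set of formulae with penalty $\rho$, $\OT$ is a finite set of observation times, and $\m$ is the evolution hemimetric of~\cite{CLT21}.
The same authors prove soundness and completeness with respect to the evolution metric for their later logic DisTL~\cite{DisTL}.

Equation~\eqref{eq:source} concerns one pair of systems at a time.
It does not say what a single formula can express on all systems.
Nor does it say whether robustness is the change of behaviour needed to alter the verdict, or only a poor lower bound on it.
\begin{quote}
\emph{We determine which quantities EvTL can express, how large the formulae must be, and how close robustness can come to the true margin.}
\end{quote}
Throughout, $\rho$ and the finite set $\OT$ are fixed, and formulae belong to $\Lr$.
The explicit lower bounds are proved in the \emph{standard setting}: $\rho$ is time-independent and onto $[0,1]$, and $\OT$ contains $0$ and a positive time.
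The penalties of the three-tanks experiment in~\cite{EvTL} are of this kind.

\subsection*{From pairs to classes of systems.}

Take any class of systems and any function $f$ from it to $[-1,1]$.
We show that the uniform distance from $f$ to the logic is exactly half the amount by which $f$ fails to be non-expansive.
Equation~\eqref{eq:source} is the case of a class with two elements.
Density theorems of this type are known for quantitative modal logics~\cite{vBW05,WSPK18,WS22,Density}, and our proof uses McShane's classical envelopes~\cite{McS34}.
Its explicit form gives a bound on formula size, which we complement by a lower bound for every class of systems.

\subsection*{Exact robustness.}

Fainekos and Pappas~\cite{FP09} distinguish the robustness computed from the syntax of a formula from its \emph{robustness degree}, the signed distance to a change of verdict.
We show that rewriting an EvTL formula brings the two arbitrarily close.
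In the standard setting, however, the cost can be exponential in the inverse of the error, even for two atoms.
The reason is that an atom is an affine function of the region under a survival function.
Two distributions whose regions differ by many small random pieces therefore look alike to any moderate number of atoms, although their degrees can differ greatly.

\subsection*{Summary of contributions.}

\begin{enumerate}
\item We prove that EvTL is expressively complete, up to uniform approximation, for the symmetrised metric, and that its negation-free fragment is so for $\m$ (Theorem~\ref{thm:complete}).
\item We bound the size needed for error $\eps$ above and below by packing numbers (Theorem~\ref{thm:packing}).
On all systems, in the standard setting, this size is $2^{\Theta(\Lambda/\eps)}$ as $\eps\to0$, where $\Lambda$ is the sum of the discount factors at positive observation times (Theorem~\ref{thm:size}).
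\item Each fixed formula has an equivalent one of size $2^{O(1/\eps)}$ whose robustness is within $\eps$ of the degree (Theorem~\ref{thm:upper}).
In the standard setting the order of this exponent is optimal in the worst case, and approximation within a constant factor can be impossible (Theorem~\ref{thm:lower}).
\item In the standard setting, Equation~\eqref{eq:source} survives a restriction of the references exactly when the laws of their penalties are dense.
With $N$ references the least possible loss has order $1/\log N$ (Theorem~\ref{thm:refs}).
\end{enumerate}
The longer proofs are given in the Appendix.

\section{Background}

\paragraph{Hemimetrics}
A hemimetric is a non-negative function $h$ that vanishes on the diagonal and obeys the triangle inequality.
A real function $f$ is \emph{$h$-non-expansive} if $f(x)-f(y)\le h(x,y)$ for all $x,y$.
Suprema, infima and addition of constants preserve this property.
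All our hemimetrics are bounded by $1$, and we set $\dist(x,\emptyset)=1$.
We write $t^+=\max\{t,0\}$, and $|Y|$ for the area of a plane set or the cardinality of a finite set.

\paragraph{Random signs}
We use Hoeffding's inequality~\cite{Hoe63} in the following form.
If $\xi_1,\dots,\xi_n$ are independent uniform signs, $|b_i|\le b$ and $b,t>0$, then
\begin{equation}\label{eq:hoeffding}
\Pr\Bigl(\sum_i\xi_ib_i\ge t\Bigr)\le\exp\bigl(-t^2/(2nb^2)\bigr).
\end{equation}

\section{The model}

We use the model of~\cite{EvTL}.
The \emph{data space} $\D$ is a finite product of non-empty compact subsets of $\mathbb R$, and $\Delta(\D)$ is the set of its Borel probability distributions.
A \emph{system} $\s$ consists of an initial state $\ds_\s\in\D$ and a Markov kernel $\mathsf{step}$ on $\D$.
Its \emph{evolution sequence} is given by
\[
\mathcal S_{\s,0}=\delta_{\ds_\s},\qquad
\mathcal S_{\s,t+1}=\int_\D\mathsf{step}(\ds)\,\mathrm d\mathcal S_{\s,t}(\ds).
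\]
The set of all systems over $\D$ is $\Sys$.

Fix a non-empty finite set $\OT\subseteq\mathbb N$, and let $T=|\OT|$ and $\tau_0=\min\OT$.
A \emph{behaviour} is an element $x=(x_\tau)_{\tau\in\OT}$ of $\Beh=\Delta(\D)^{\OT}$.
We identify a system $\s$ with the behaviour $(\mathcal S_{\s,\tau})_{\tau\in\OT}$, so that $\Sys\subseteq\Beh$.

\section{The evolution metric}

Fix continuous \emph{penalties} $\rho_\tau\colon\D\to[0,1]$, for $\tau\in\OT$, and a non-increasing \emph{discount function} $\lambda\colon\OT\to(0,1]$.

\begin{definition}[Evolution metric \cite{CLT21,EvTL}]
Let $\W_\tau(\mu,\nu)$ be the infimum of $\mathbb E\,(\rho_\tau(\ds_2)-\rho_\tau(\ds_1))^+$ over all couplings of $\ds_1\sim\mu$ and $\ds_2\sim\nu$.
For $x,y\in\Beh$, put
\[
\m(x,y)=\max_{\tau\in\OT}\lambda(\tau)\W_\tau(x_\tau,y_\tau),\qquad
\sm(x,y)=\max\{\m(x,y),\m(y,x)\}.
\]
\end{definition}

Given $\tau$, the \emph{survival function} and the \emph{diagram} of $\mu$ are
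\[
G_\mu(r)=\mu(\rho_\tau>r),\qquad Y(\mu)=\{(r,u)\in[0,1)^2: u<G_\mu(r)\}.
\]
A diagram is closed downwards in both coordinates.
The next two lemmas are standard facts on transport in one dimension and on monotone functions (see \cite{FR18,GW07}).
Appendix~\ref{app:basic} contains their short proofs.

\begin{lemma}\label{lem:diagram}
$\W_\tau(\mu,\nu)=\int_0^1(G_\nu-G_\mu)^+\,\mathrm dr=|Y(\nu)\setminus Y(\mu)|$.
\end{lemma}

In particular, $\W_\tau$ is a hemimetric, and $\W_\tau(\mu,\nu)+\W_\tau(\nu,\mu)=\|G_\mu-G_\nu\|_1$.

\begin{lemma}\label{lem:classes}
For each $\tau$ and each integer $k\ge1$, the set $\Delta(\D)$ splits into at most $4^k$ classes, within each of which $\|G_\mu-G_\nu\|_1\le2/k$.
\end{lemma}

For $\Cl\subseteq\Beh$, the \emph{packing number} $M(\Cl,\eps)$ is the largest cardinality of a subset of $\Cl$ whose pairwise $\sm$-distances exceed $\eps$.
By Lemma~\ref{lem:classes},
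\begin{equation}\label{eq:packing}
M(\Cl,\eps)\le\prod_{\tau\in\OT}4^{\lceil2\lambda(\tau)/\eps\rceil}.
\end{equation}

\begin{definition}[Standard setting]
In the \emph{standard setting}, $\rho_\tau=\rho$ for all $\tau$, $\rho(\D)=[0,1]$, $0\in\OT$ and $T\ge2$.
We then write $\W$ for $\W_\tau$ and $\theta$ for the least positive element of $\OT$, and we put
\[
\lambda_*=\lambda(\theta),\qquad \Lambda=\sum_{\tau\in\OT\setminus\{0\}}\lambda(\tau).
\]
\end{definition}

\section{Expressiveness of the Evolution Temporal Logic}

\begin{definition}[EvTL \cite{EvTL}]
The formulae of $\Lr$ are
\[
\varphi::=\top\mid\target(\mu)_p\mid\brink(\mu)_p\mid\neg\varphi\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\varphi\,\mathcal U^{[a,b]}\varphi,
\]
with \emph{reference} $\mu\in\Delta(\D)$, threshold $p\in[0,1]$ and $a\le b$ in $\mathbb N$.
The constant $\top$ has robustness $1$, and $\neg,\vee,\wedge$ act as change of sign, maximum and minimum.
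For $x\in\Beh$ and $\tau\in\OT$, the other clauses are
\begin{align*}
\sat{\target(\mu)_p}{x,\tau}&=p-\lambda(\tau)\W_\tau(\mu,x_\tau),\\
\sat{\brink(\mu)_p}{x,\tau}&=\lambda(\tau)\W_\tau(x_\tau,\mu)-p,\\
\sat{\varphi_1\,\mathcal U^{[a,b]}\varphi_2}{x,\tau}&=\max_{\tau'\in[\tau+a,\tau+b]}\min\Bigl\{\sat{\varphi_2}{x,\tau'},\min_{\tau''\in[\tau+a,\tau')}\sat{\varphi_1}{x,\tau''}\Bigr\}.
\end{align*}
\end{definition}

The times $\tau',\tau''$ range over $\OT$, with $\max\emptyset=-1$ and $\min\emptyset=1$.
Equation~\eqref{eq:source} already needs this restriction, because $\m$ ignores all other times.

We write $\Lr^+$ for the negation-free fragment, and $\sat{\varphi}{x}$ for $\sat{\varphi}{x,\tau_0}$.
The \emph{size} of a formula is the number of nodes of its syntax tree, an atom being one node.
For $\tau\in\OT$, let $\mathsf X^\tau\varphi$ abbreviate $\top\,\mathcal U^{[\tau-\tau_0,\tau-\tau_0]}\varphi$, so that $\sat{\mathsf X^\tau\varphi}{x}=\sat{\varphi}{x,\tau}$.

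\subsection{Expressive completeness}

The first lemma contains the soundness half of~\eqref{eq:source}, which is \cite[Lemma~1]{EvTL}.

\begin{lemma}\label{lem:sound}
The value $\sat{\varphi}{x,\tau}$ is a function of the values of the atoms of $\varphi$ at the observation times, with the following properties.
\begin{enumerate}
\item[(a)] If each of these values changes by at most $\eta$, so does $\sat{\varphi}{x,\tau}$.
\item[(b)] Their signs, in $\{-1,0,1\}$, determine the sign of $\sat{\varphi}{x,\tau}$.
\item[(c)] The map $x\mapsto\sat{\varphi}{x,\tau}$ is $\sm$-non-expansive. It is $\m$-non-expansive if $\varphi\in\Lr^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Unfolding the semantics gives an expression in these values and $\pm1$, built with maxima, minima and changes of sign.
This proves (a) and (b).
Both kinds of atom are $\m$-non-expansive by the triangle inequality.
So (c) follows from (a) in general, and from the absence of changes of sign when $\varphi\in\Lr^+$.
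\end{proof}

In the next three statements, $(\mathcal F,h)$ is either $(\Lr,\sm)$ or $(\Lr^+,\m)$.

\begin{lemma}\label{lem:approx}
Let $\emptyset\ne\Cl\subseteq\Beh$ and $\eps>0$, and let $g\colon\Cl\to[-1,1]$ be $h$-non-expansive.
Some $\varphi\in\mathcal F$ of size at most $10\,T\,M(\Cl,\eps)$ satisfies $|\sat{\varphi}{x}-g(x)|\le\eps$ on $\Cl$.
If $T=1$, no until operator is needed.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:approx}.
\end{proof}

\begin{theorem}\label{thm:complete}
For every non-empty $\Cl\subseteq\Beh$ and every $f\colon\Cl\to[-1,1]$,
\[
\inf_{\varphi\in\mathcal F}\ \sup_{x\in\Cl}\bigl|\sat{\varphi}{x}-f(x)\bigr|
=\frac12\sup_{x,y\in\Cl}\bigl(f(x)-f(y)-h(x,y)\bigr).
\]
In particular, $f$ is a uniform limit of robustness functions of formulae in $\mathcal F$ if and only if it is $h$-non-expansive.
\end{theorem}

\begin{proof}
Let $e\ge0$ be the right-hand side.
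If $\varphi$ has uniform error $\delta$, then $f(x)-f(y)\le h(x,y)+2\delta$ by Lemma~\ref{lem:sound}(c), so $\delta\ge e$.
Conversely, the function
\[
g(x)=\sup_{z\in\Cl}\bigl(f(z)-h(z,x)\bigr)-e
\]
is $h$-non-expansive.
The choice $z=x$ gives $g\ge f-e$, and the definition of $e$ gives $g\le f+e$.
These three properties survive truncation of $g$ to $[-1,1]$.
Lemma~\ref{lem:approx} now gives error at most $e+\eps$, for every $\eps>0$.
\end{proof}

\begin{corollary}
For all systems, $\sup_{\varphi\in\mathcal F}(\sat{\varphi}{\s_1}-\sat{\varphi}{\s_2})=h(\s_1,\s_2)$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:sound}(c) gives the upper bound.
If the two behaviours differ, apply Theorem~\ref{thm:complete} on $\{\s_1,\s_2\}$ with $f(\s_1)=1$ and $f(\s_2)=-1$.
The infimum of the errors is $1-h(\s_1,\s_2)/2$, which gives the lower bound.
\end{proof}

With Lemma~\ref{lem:sound}(c), the case $h=\sm$ is Equation~\eqref{eq:source}.
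The case $h=\m$ removes the symmetrisation.

\begin{example}
Let $u\colon[0,1]\to[0,1]$ be non-decreasing and $1$-Lipschitz, and let
\[
f(x)=-\frac1T\sum_{\tau\in\OT}\lambda(\tau)\int u\circ\rho_\tau\,\mathrm dx_\tau .
\]
Since $u(b)-u(a)\le(b-a)^+$, the function $f$ is $\m$-non-expansive.
So, for each accuracy, one negation-free formula approximates this average cost on all systems, although EvTL has no sums.
\end{example}

\subsection{The size of formulae}

Let $\size(\Cl,\eps)$ be the least $S$ such that every $\sm$-non-expansive $f\colon\Cl\to[-1,1]$ is within $\eps$, on $\Cl$, of the robustness of a formula of $\Lr$ of size at most $S$.

\begin{theorem}\label{thm:packing}
There is an absolute constant $c>0$ such that, for every non-empty $\Cl\subseteq\Beh$ and all $0<\eta\le\eps\le1/2$,
\[
\frac{c\,\eta}{T}\,M(\Cl,2\eps+2\eta)\le\size(\Cl,\eps)\le10\,T\,M(\Cl,\eps).
\]
\end{theorem}

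\begin{proof}
See Appendix~\ref{app:packing}.
\end{proof}

\begin{theorem}\label{thm:size}
In the standard setting, for all sufficiently small $\eps>0$ (depending on $\OT$ and $\lambda$),
\[
2^{\Lambda/(400\eps)}\le\size(\Sys,\eps)\le2^{5\Lambda/\eps}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:size}.
\end{proof}

\section{The robustness degree}

As in~\cite{FP09}, we measure the margin of a verdict in the space of all signals, which here is $\Beh$.

\begin{definition}[Robustness degree]
With distances taken in $(\Beh,\sm)$, let
\[
\deg_\varphi(x)=\dist\bigl(x,\{y:\sat{\varphi}{y}\le0\}\bigr)-\dist\bigl(x,\{y:\sat{\varphi}{y}\ge0\}\bigr).
\]
Formulae $\varphi$ and $\psi$ are \emph{equivalent} if $\sat{\varphi}{x}$ and $\sat{\psi}{x}$ have the same sign, in $\{-1,0,1\}$, for all $x\in\Beh$.
\end{definition}

Equivalent formulae have the same degree.
By Lemma~\ref{lem:sound}(c), robustness and degree have the same sign, and
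\begin{equation}\label{eq:under}
|\sat{\varphi}{x}|\le|\deg_\varphi(x)|.
\end{equation}

\subsection{Approximating the degree}

Rewriting closes the gap in~\eqref{eq:under} up to any additive error.
In contrast with Theorem~\ref{thm:size}, the coefficient of $1/\eps$ in the exponent does not grow with the number of observations.

\begin{theorem}\label{thm:upper}
Let $\varphi\in\Lr$ and $0<\eps\le1$.
There is an equivalent formula $\psi\in\Lr$ with $|\sat{\psi}{x}-\deg_\varphi(x)|\le\eps$ on $\Beh$.
Its size is at most $c_\varphi2^{8/\eps}$, where $c_\varphi$ depends only on $T$ and on the size of $\varphi$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The exponential is needed even for formulae of the form
\begin{equation}\label{eq:two}
\mathsf X^\theta\bigl(\target(\nu)_q\wedge\neg\target(\mu)_{q'}\bigr).
\end{equation}

\begin{theorem}\label{thm:lower}
Assume the standard setting.
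Let $N_\varphi(\eps)$ be the least number of distinct references in a formula of $\Lr$ whose robustness is within $\eps$ of $\deg_\varphi$ on $\Sys$.
\begin{enumerate}
\item For every $0<\eps<\lambda_*/256$, some $\varphi$ of the form~\eqref{eq:two} has
\[
N_\varphi(\eps)\ge\tfrac15\exp\bigl(\lambda_*/(4096\,\eps)\bigr).
\]
\item There is a single $\varphi$ of the form~\eqref{eq:two} with $N_\varphi(\eps)\ge\exp(\eps^{-1+o(1)})$ as $\eps\to0$.
For this $\varphi$, every equivalent $\psi\in\Lr$ satisfies
\[
\inf\bigl\{\sat{\psi}{\s}/\deg_\varphi(\s):\s\in\Sys,\ \deg_\varphi(\s)\ne0\bigr\}=0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

These bounds count distinct references, so they also hold when subformulae may be shared.

\subsection{Restricting the references}

The proof of~\eqref{eq:source} in~\cite{EvTL} takes a distribution of one of the two systems as its reference.
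The construction behind Theorem~\ref{thm:lower} also measures the loss when references are fixed in advance.
For $R\subseteq\Delta(\D)$, let $\ell_R$ be the left-hand side of~\eqref{eq:source} restricted to formulae with references in $R$, and put
\[
\gap(R)=\sup_{\s_1,\s_2\in\Sys}\bigl(\sm(\s_1,\s_2)-\ell_R(\s_1,\s_2)\bigr).
\]

\begin{theorem}\label{thm:refs}
Assume the standard setting.
\begin{enumerate}
\item $\gap(R)=0$ if and only if $R$ is dense in $\Delta(\D)$ for the pseudometric $\|G_\mu-G_\nu\|_1$.
\item $\inf_{|R|\le N}\gap(R)=\Theta(\lambda_*/\log N)$ as $N\to\infty$, with absolute constants.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:refs}.
\end{proof}

\section{Concluding remarks}

We have extended the characterisation of~\cite{EvTL} from distances between two systems to functions on all systems, and bounded the cost of expressing such functions.
The logic RobTL~\cite{RobTL} has a different purpose: it specifies distances between a system and its perturbations.

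The closest qualitative results concern modal logics.
Approximation of non-expansive functions by formulae underlies the theorem of van Breugel and Worrell~\cite{vBW05} and is developed in~\cite{WSPK18,Density}.
Wild and Schr\"oder~\cite{WS22} obtain characteristic logics for hemimetrics.
Theorem~\ref{thm:complete} follows this line, for a logic in which constant shifts occur only inside atoms.
Forster et al.~\cite{Dist26} compute distinguishing formulae of polynomial dag size for threshold-based distances; such a formula serves one pair of states.
We know of no earlier bounds on the size of uniformly approximating formulae for EvTL or DisTL.

The relation between Lipschitz functions and packing numbers used in Theorem~\ref{thm:packing} goes back to Kolmogorov and Tikhomirov~\cite{KT59}, and the counting of formulae is in the style of Shannon.
The order $1/\eps$ of the entropy of monotone functions is classical; see~\cite{GW07}.

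For real-valued signals, the gap between robustness and degree was observed in~\cite{FP09}.
Jak\v si\'c et al.~\cite{JBGN18} compute the degree exactly, in discrete time and for threshold predicates, with weighted automata.
The proof of Theorem~\ref{thm:upper} instead stays inside the logic, borrowing from hazard-free circuits the idea of listing all implicants~\cite{Huf57}.
Theorem~\ref{thm:lower} shows that, in the standard setting, rewriting cannot always attain the degree.

We have not determined the constants in the exponents.
Also, our lower bounds concern formulae over the given penalty: they do not cover formulae with other penalties, or algorithms that compute the degree directly.

\appendix

\section{Proofs of Lemmas~\ref{lem:diagram} and~\ref{lem:classes}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:diagram}]
By Fubini's theorem, a coupling has cost
\[
\int_0^1\Pr\bigl(\rho_\tau(\ds_1)\le r<\rho_\tau(\ds_2)\bigr)\,\mathrm dr\ \ge\ \int_0^1(G_\nu-G_\mu)^+\,\mathrm dr .
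\]
To attain equality, obtain the two penalties by applying their quantile functions to one uniform variable.
Then draw $\ds_1$ and $\ds_2$ from the conditional laws of $\mu$ and $\nu$ given these penalties.
For each $r$, the events $\rho_\tau(\ds_1)>r$ and $\rho_\tau(\ds_2)>r$ are now nested, so the two integrands agree.
The expression as an area follows by taking vertical sections.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:classes}]
Classify $\mu$ by the integers $a_i=\lfloor kG_\mu(i/k)\rfloor$, for $0\le i<k$.
They form a non-increasing sequence in $\{0,\dots,k\}$, so there are at most $\binom{2k}{k}\le4^k$ classes.
Put $a_k=0$.
On $[i/k,(i+1)/k)$ we have $a_{i+1}/k\le G_\mu\le(a_i+1)/k$.
Two members of one class are therefore at distance at most $\sum_{i<k}(a_i-a_{i+1}+1)/k^2\le2/k$.
\end{proof}

\section{Proof of Lemma~\ref{lem:approx}}\label{app:approx}

\begin{proof}
For $z\in\Beh$ and $a\in[0,1]$, the negation-free formulae
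\[
\chi=\bigwedge_{\tau\in\OT}\mathsf X^\tau\target(z_\tau)_a,\qquad
\chi'=\bigvee_{\tau\in\OT}\mathsf X^\tau\brink(z_\tau)_a
\]
have size $4T-1$.
Their robustness values at $x$ are $a-\m(z,x)$ and $\m(x,z)-a$.
Those of $\chi\wedge\neg\chi'$ and $\chi'\vee\neg\chi$ are $a-\sm(z,x)$ and $\sm(x,z)-a$.
So, in both cases, $\mathcal F$ expresses $a-h(z,x)$ and $h(x,z)-a$ in size at most $8T$.
It expresses the constant $0$ by the atom $\target(\delta_\ds)_0$, where $\ds$ maximises $\rho_{\tau_0}$.

Let $Z\subseteq\Cl$ be a maximal set with pairwise $\sm$-distances above $\eps$.
Put $a_z=\min\{|g(z)|+\eps,1\}$ and
\[
u(x)=\max_{z\in Z,\ g(z)\ge0}\bigl(a_z-h(z,x)\bigr),\qquad
v(x)=\min_{z\in Z,\ g(z)<0}\bigl(h(x,z)-a_z\bigr).
\]
The function $w=\max\{u,\min\{v,0\}\}$ is the robustness of a formula in $\mathcal F$, in which an empty maximum or minimum is simply omitted.
Its size is at most $8T|Z|+|Z|+1\le10\,T\,M(\Cl,\eps)$.

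Non-expansiveness gives $u\le g+\eps$ and $v\ge g-\eps$ on $\Cl$.
Given $x\in\Cl$, choose $z\in Z$ with $\sm(x,z)\le\eps$, so that $|g(x)-g(z)|\le\eps$.
\begin{itemize}
\item If $g(x)>\eps$, then $g(z)>0$ and $a_z\ge g(x)$, so $u(x)\ge g(x)-\eps$.
Otherwise $\min\{v(x),0\}\ge g(x)-\eps$.
In both cases $w(x)\ge g(x)-\eps$.
\item If $g(x)<-\eps$, then $g(z)<0$ and $-a_z\le g(x)$, so $v(x)\le g(x)+\eps$.
Otherwise $0\le g(x)+\eps$.
In both cases $w(x)\le g(x)+\eps$.
\end{itemize}
If $T=1$, the operators $\mathsf X^\tau$ can be dropped.
\end{proof}

\section{Proof of Theorem~\ref{thm:packing}}\label{app:packing}

\begin{proof}
The upper bound is Lemma~\ref{lem:approx}.
Let $S=\size(\Cl,\eps)$, and let $P\subseteq\Cl$ attain $M(\Cl,2\eps+2\eta)$.
For $\xi\colon P\to\{-1,1\}$, put
\[
f_\xi(x)=\max\Bigl\{-1,\ \max_{z\in P}\bigl((\eps+\eta)\xi(z)-\sm(z,x)\bigr)\Bigr\}.
\]
This function is non-expansive, takes values in $[-1,1]$, and equals $(\eps+\eta)\xi$ on $P$.
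Hence some formula $\varphi_\xi$ of size at most $S$ has $\xi(x)\sat{\varphi_\xi}{x}\ge\eta$ on $P$.

We round these formulae to a finite alphabet.
Let $k=\lceil6/\eta\rceil$.
The common refinement of the $T$ partitions of Lemma~\ref{lem:classes} has at most $4^{kT}$ classes.
Replace each reference by a fixed representative of its class, and round each threshold down to a multiple of $\eta/3$.
Each atom changes, at each time, by at most $2/k+\eta/3<\eta$.
By Lemma~\ref{lem:sound}(a), the rounded formula still has sign $\xi$ on $P$.

An interval $[a,b]$ affects the semantics only through which differences of observation times are at least $a$, and which are at most $b$.
So $(T^2+1)^2$ representative intervals suffice.
All rounded formulae can now be written in an alphabet of
\[
L\le2\cdot4^{kT}(3/\eta+1)+(T^2+1)^2+4
\]
symbols, and $\log_2(L+1)=O(T/\eta)$ with an absolute constant.
In prefix notation there are at most $(L+1)^S$ such formulae of size at most $S$.
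Different maps $\xi$ give different formulae, so $2^{|P|}\le(L+1)^S$.
\end{proof}

\section{Proof of Theorem~\ref{thm:size}}\label{app:size}

From here on, except in Appendix~\ref{app:upper}, we assume the standard setting and fix a state $\ds_0$.

\paragraph{Blocks}
Split $[0,1)$ into a finite or infinite sequence of consecutive intervals.
The \emph{block} over such an interval $[a,b)$ is the square $[a,b)\times[1-b,1-a)$.
The \emph{floor} is the union of the sets $[a,b)\times[0,1-b)$.
Give each block an integer \emph{ratio} $k\ge1$ and identify it, by translation and scaling, with $[0,k+1)^2$.
It consists of a \emph{core} $K$, two \emph{arms} $A,B$ and a \emph{corner} $C$:
\begin{align*}
K&=[0,k)^2, & A&=[k,k+1)\times[0,k),\\
B&=[0,k)\times[k,k+1), & C&=[k,k+1)^2.
\end{align*}
A \emph{filling} selects in each block one of $\emptyset$, $K$, $K\cup A$, $K\cup B$, $K\cup A\cup B$, or the whole block.
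Together with the floor, it forms the region under a non-increasing right-continuous step function.
This is the survival function of a discrete law on $[0,1]$.
As $\rho$ is onto, the region is the diagram of a distribution on $\D$.
With finitely many blocks, we can take this distribution finitely supported.

\begin{proof}[Proof of Theorem~\ref{thm:size}]
At time $0$ a system has a Dirac distribution.
These split into $\lceil1/\eps\rceil$ classes within which penalties differ by at most $\eps$.
Lemma~\ref{lem:classes} at the other times gives
$M(\Sys,\eps)\le\lceil1/\eps\rceil\,4^T\,2^{4\Lambda/\eps}$.
The upper bound follows from Theorem~\ref{thm:packing}.

For the lower bound, take $n$ equal blocks of ratio $1$.
For $\xi\in\{-1,1\}^n$, let $\mu_\xi$ fill block $i$ with $K\cup A$ if $\xi_i=1$, and with $K\cup B$ otherwise.
If $\xi$ and $\xi'$ differ in $d$ places, then $\W(\mu_\xi,\mu_{\xi'})=d/(4n^2)$.
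By~\eqref{eq:hoeffding}, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of all words.
The greedy Gilbert--Varshamov choice thus gives at least $e^{n/8}$ distributions at pairwise distance at least $1/(16n)$.

At each positive $\tau\in\OT$, use this family with $n=\lfloor\lambda(\tau)/(64\eps)\rfloor$, which is positive for small $\eps$.
At time $0$, use $\delta_{\ds_0}$.
We obtain at least $\exp(\Lambda/(512\eps)-T/8)$ behaviours at pairwise $\sm$-distance at least $4\eps$.

Each of them is at distance less than $\eps/2$ from a system.
To see this, let $H=\max\OT$, and insert arbitrary Dirac distributions at the unobserved times below $H$.
At each time $1\le t\le H$, move every support point to a state whose penalty differs by less than $\eps/2$.
As $\rho$ is onto, all the new points can be chosen distinct from each other and from $\ds_0$.
The resulting distributions $\mu_0=\delta_{\ds_0},\mu_1,\dots,\mu_H$ have disjoint finite supports.
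Set $\mathsf{step}(\ds)=\mu_{t+1}$ on the support of $\mu_t$, for $t<H$, and $\mathsf{step}(\ds)=\delta_\ds$ elsewhere.
This Markov kernel generates $\mu_0,\dots,\mu_H$.

Therefore $M(\Sys,3\eps)\ge\exp(\Lambda/(512\eps)-T/8)$.
Apply Theorem~\ref{thm:packing} with $\eta=\eps/2$, and note that $1/512>(\ln2)/400$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
\emph{Signed distances at one time.}
Let $d_\tau(\mu,\nu)=\lambda(\tau)\max\{\W_\tau(\mu,\nu),\W_\tau(\nu,\mu)\}$.
For $F\subseteq\Delta(\D)$, with distances taken in $d_\tau$, put
\[
\sigma_{\tau,F}(\mu)=\dist(\mu,F^c)-\dist(\mu,F).
\]
This function is $d_\tau$-non-expansive.
Only the case $\mu\in F$, $\nu\notin F$ needs an argument.
By Lemma~\ref{lem:diagram}, the mixtures $\mu_t=(1-t)\mu+t\nu$ satisfy $d_\tau(\mu_t,\mu_{t'})=|t-t'|\,d_\tau(\mu,\nu)$.
Since $[0,1]$ is connected, some $t_*$ lies in the closures of both $\{t:\mu_t\in F\}$ and its complement.
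Hence
\[
\dist(\mu,F^c)+\dist(\nu,F)\le t_*d_\tau(\mu,\nu)+(1-t_*)d_\tau(\mu,\nu)=d_\tau(\mu,\nu).
\]

\emph{Boxes.}
At each time $\tau$, partition $\Delta(\D)$ into \emph{cells} according to the signs of the atoms of $\varphi$.
A \emph{box} is a product $E=\prod_\tau E_\tau$ of non-empty unions of cells.
The number of boxes is bounded in terms of $T$ and the size of $\varphi$.
Put $\sigma_E(x)=\min_\tau\sigma_{\tau,E_\tau}(x_\tau)$.
Since $\sm$ is the maximum of the $d_\tau$, this equals $\dist(x,E^c)$ for $x\in E$, and $-\dist(x,E)$ otherwise.

Let $U$ be the maximum of $\sigma_E$ over the boxes on which $\varphi$ has positive robustness everywhere.
Define $V$ in the same way for negative robustness.
We claim that
\begin{equation}\label{eq:UV}
\begin{gathered}
U\le\deg_\varphi\le-V,\\
U=\deg_\varphi\text{ where }\deg_\varphi>0,\qquad -V=\deg_\varphi\text{ where }\deg_\varphi<0.
\end{gathered}
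\end{equation}
Let $E$ be a box occurring in $U$.
If $x\in E$, then $\sigma_E(x)\le\deg_\varphi(x)$, because $E^c$ contains $\{y:\sat{\varphi}{y}\le0\}$.
If $x\notin E$, then $\sigma_E(x)\le-\dist(x,\{y:\sat{\varphi}{y}\ge0\})\le\deg_\varphi(x)$.

Now suppose $r=\deg_\varphi(x)>0$.
Let $E_\tau$ be the union of the cells that meet the open $d_\tau$-ball of radius $r$ about $x_\tau$.
The robustness of $\varphi$ is positive on the product of these balls.
By Lemma~\ref{lem:sound}(b), it is positive on the whole box $E$.
As $\sigma_E(x)\ge r$, we get $U(x)=r$.
The claims on $V$ follow by considering $\neg\varphi$.

\emph{The formula.}
For each box $E$ and time $\tau$, apply Lemma~\ref{lem:approx} to $\max\{\sigma_{\tau,E_\tau}-\eps/2,-1\}$, with the single observation time $\tau$ and error $\eps/2$.
By~\eqref{eq:packing}, this gives an until-free formula of size at most $40\cdot2^{8/\eps}$.
Its value at time $\tau$ lies between $\sigma_{\tau,E_\tau}-\eps$ and $\max\{\sigma_{\tau,E_\tau},-1+\eps/2\}$.

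Prefix these formulae with $\mathsf X^\tau$ and combine them as in the definitions of $U$ and $V$, using $\neg\top$ for an empty disjunction.
We obtain formulae $\psi_U,\psi_V$ whose robustness functions $\hat U,\hat V$ satisfy
\[
U-\eps\le\hat U\le\max\{U,-1+\eps/2\},\qquad
V-\eps\le\hat V\le\max\{V,-1+\eps/2\}.
\]
Let $\psi=\psi_U\vee(\neg\psi_V\wedge\varphi)$, which has the required size.
Fix $x$, write $r=\deg_\varphi(x)$, and use~\eqref{eq:UV}.
\begin{itemize}
\item If $r>0$, then $-\hat V(x)$ and $\sat{\varphi}{x}$ are positive.
So $\sat{\psi}{x}>0$, and also $\sat{\psi}{x}\ge\hat U(x)\ge r-\eps$.
\item If $r=0$, then $\hat U(x)\le0\le-\hat V(x)$ and $\sat{\varphi}{x}=0$.
So $\sat{\psi}{x}=0$.
\item If $r<0$, then $\hat U(x)$ and $\sat{\varphi}{x}$ are negative.
So $\sat{\psi}{x}<0$, and also $\sat{\psi}{x}\le\max\{\hat U(x),-\hat V(x)\}\le r+\eps$.
\end{itemize}
Thus $\psi$ is equivalent to $\varphi$.
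Inequality~\eqref{eq:under} for $\psi$ gives $|\sat{\psi}{x}|\le|r|$, which completes the error bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For $\alpha\in\Delta(\D)$, let $\s_\alpha$ be the system with initial state $\ds_0$ and constant kernel $\alpha$.
Its distribution is $\alpha$ at all positive times.
As $\lambda$ is non-increasing,
\[
\sm(\s_\alpha,\s_\beta)=\lambda_*\max\{\W(\alpha,\beta),\W(\beta,\alpha)\}.
\]

We use the blocks of Appendix~\ref{app:size}.
In a block of ratio $k$, every diagram $Y$ satisfies
\begin{equation}\label{eq:arms}
|Y\cap A|\ge k|Y\cap C|,\qquad |Y\cap B|\ge k|Y\cap C|,\qquad Y\cap C\ne\emptyset\Rightarrow K\subseteq Y.
\end{equation}
Indeed, work in the coordinates of the block, and let the interval $J$ be the projection of $Y\cap C$ on the first axis.
Then $Y\cap C\subseteq J\times[k,k+1)$, while $J\times[0,k)\subseteq Y\cap A$ by downward closure.
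The second inequality is symmetric, and the last claim is downward closure again.

\paragraph{The formula}
Place one \emph{spare} block, of area $1/4$, over $[0,1/2)$.
Split $[1/2,1)$ into finitely or infinitely many consecutive \emph{groups} $j=1,2,\dots$ of widths $L_j$.
Group $j$ consists of an even number $n_j$ of equal blocks of ratio $k_j$.
Put
\[
a_j=\Bigl(\frac{L_j}{n_j(k_j+1)}\Bigr)^2,\qquad p_j=\frac{n_ja_j}{2},\qquad p=\sum_jp_j\le\frac14 .
\]
In group $j$, a corner has area $a_j$, an arm $k_ja_j$ and a core $k_j^2a_j$.

Both references $\mu$ and $\nu$ leave the spare block empty.
In every other block, $\mu$ selects $K\cup A\cup B$ and $\nu$ selects the whole block.
So $\Gamma=Y(\nu)\setminus Y(\mu)$ is the union of the corners of all the groups.
Let $\varphi$ be the formula~\eqref{eq:two} with $q=\lambda_*/4$ and $q'=\lambda_*(1/4+p)$.
Writing $Y=Y(x_\theta)$, Lemma~\ref{lem:diagram} gives
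\begin{equation}\label{eq:value}
\sat{\varphi}{x}=\lambda_*\min\Bigl\{\tfrac14-|Y\setminus Y(\nu)|,\ |Y\setminus Y(\nu)|-\tfrac14+|Y\cap\Gamma|-p\Bigr\}.
\end{equation}
In particular, $\sat{\varphi}{x}\ge0$ implies $|Y\cap\Gamma|\ge p$.

\begin{lemma}\label{lem:hide}
Fix a group $j$ and a set $R\subseteq\Delta(\D)$ with $|R|<\frac14\exp(n_j/(32k_j^2))$.
There are $\alpha,\beta,\gamma\in\Delta(\D)$ such that:
\begin{enumerate}
\item[(i)] $|\sat{\psi}{\s_\alpha,\tau}-\sat{\psi}{\s_\beta,\tau}|\le\lambda_*p_j/2$ for all $\tau\in\OT$ and all $\psi\in\Lr$ with references in $R$;
\item[(ii)] $\sm(\s_\alpha,\s_\beta)\ge\lambda_*p_j$;
\item[(iii)] $\deg_\varphi(\s_\beta)=-\sm(\s_\beta,\s_\gamma)=-\lambda_*p_j$;
\item[(iv)] $\deg_\varphi(\s_\alpha)\le-\lambda_*\min\{(k+1)p_j,\ \inf_{l:\,k_l<k}a_l\}$ for $1\le k\le k_j$, where an empty infimum is $+\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
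Let $B_1,\dots,B_{n_j}$ be the arms $B$ of group $j$.
For signs $\xi_i$ and $\kappa\in R$, consider the sums
\begin{equation}\label{eq:sums}
\sum_i\xi_i\,|B_i\setminus Y(\kappa)|\qquad\text{and}\qquad\sum_i\xi_i\,|B_i\cap Y(\kappa)|.
\end{equation}
Their coefficients are at most $k_ja_j$.
For random signs, by~\eqref{eq:hoeffding}, each sum exceeds $p_j/2=n_ja_j/4$ in absolute value with probability at most $2\exp(-n_j/(32k_j^2))$.
There are $2|R|$ sums, so some choice of signs bounds them all by $p_j/2$ in absolute value.
Reversing all signs if necessary, we may assume that at least half of them are $+1$.

Both $\alpha$ and $\beta$ fill the spare block completely.
In each group other than $j$, both fill the first half of the blocks completely and leave the others empty.
They fill block $i$ of group $j$ as follows:
\[
\begin{array}{c|cc}
 & \xi_i=+1 & \xi_i=-1\\\hline
\alpha & K\cup A & K\cup B\\
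\beta & K\cup A\cup B & K
\end{array}
\]
Thus $\mathbf 1_{Y(\beta)}-\mathbf 1_{Y(\alpha)}=\sum_i\xi_i\mathbf 1_{B_i}$.

(i) By Lemma~\ref{lem:diagram}, the sums~\eqref{eq:sums} equal $\W(\kappa,\beta)-\W(\kappa,\alpha)$ and $\W(\alpha,\kappa)-\W(\beta,\kappa)$.
So an atom with reference in $R$ differs on $\s_\alpha$ and $\s_\beta$ by at most $\lambda_*p_j/2$ at positive times, and not at all at time $0$.
Apply Lemma~\ref{lem:sound}(a).

(ii) We have $\W(\alpha,\beta)\ge(n_j/2)k_ja_j\ge p_j$.

(iii) Both diagrams have area $1/4$ outside $Y(\nu)$ and area $p-p_j$ in $\Gamma$.
By~\eqref{eq:value}, $\sat{\varphi}{\s_\alpha}=\sat{\varphi}{\s_\beta}=-\lambda_*p_j$.
Obtain $\gamma$ from $\beta$ by adding the corners of $n_j/2$ blocks with $\xi_i=+1$.
Then $\sat{\varphi}{\s_\gamma}=0$ and $\sm(\s_\beta,\s_\gamma)=\lambda_*p_j$.
Together with~\eqref{eq:under}, this gives the degree of $\s_\beta$.

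(iv) Suppose $\sat{\varphi}{x}\ge0$, and let $Y=Y(x_\theta)$.
Call a corner \emph{missing} if it is not selected by $\alpha$.
Since $|Y\cap\Gamma|\ge p$, the diagram $Y$ covers area at least $p_j$ of the missing corners.

If $Y$ meets a missing corner in a group $l$ with $k_l<k$, then $l\ne j$, so $\alpha$ leaves that block empty.
By~\eqref{eq:arms}, $Y$ contains its core, and $|Y\setminus Y(\alpha)|\ge a_l$.

Otherwise, every missing corner $C$ that meets $Y$ lies in a block of ratio at least $k$.
In that block $\alpha$ also omits an arm.
By~\eqref{eq:arms}, the block contributes at least $(k+1)|Y\cap C|$ to $|Y\setminus Y(\alpha)|$.
Summing over the blocks gives $|Y\setminus Y(\alpha)|\ge(k+1)p_j$.

The claim follows from $\sm(\s_\alpha,x)\ge\lambda_*|Y\setminus Y(\alpha)|$ and $\sat{\varphi}{\s_\alpha}<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\psi$ be within $\eps$ of $\deg_\varphi$ on $\Sys$, and suppose that its set of references satisfies the hypothesis of Lemma~\ref{lem:hide}.
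Parts (i), (iii) and (iv), with $k=1$, give
\[
\lambda_*p_j\le\deg_\varphi(\s_\beta)-\deg_\varphi(\s_\alpha)\le2\eps+\lambda_*p_j/2 .
\]
Hence
\begin{equation}\label{eq:count}
\lambda_*p_j>4\eps\quad\Longrightarrow\quad N_\varphi(\eps)\ge\tfrac14\exp\bigl(n_j/(32k_j^2)\bigr).
\end{equation}

(1) Use one group, with $L_1=1/2$, $k_1=1$ and $n_1=n$, so that $p_1=1/(32n)$.
Let $n$ be the largest even integer strictly below $\lambda_*/(128\eps)$.
Then $n\ge2$, $\lambda_*p_1>4\eps$ and $n/32\ge\lambda_*/(4096\eps)-1/16$.
Apply~\eqref{eq:count}, and note that $e^{-1/16}/4>1/5$.

(2) For $j\ge1$, take $L_j=1/(2j(j+1))$, $n_j=2^j$ and $k_j=j$.
Then
\[
p_j=\frac{1}{8j^2(j+1)^4\,2^j}.
\]
For small $\eps$, let $j$ be the largest index with $\lambda_*p_j>4\eps$.
Then $2^j=\eps^{-1+o(1)}$, and~\eqref{eq:count} gives $\ln N_\varphi(\eps)\ge2^j/(32j^2)-\ln4=\eps^{-1+o(1)}$.

Now let $\psi$ be equivalent to $\varphi$, and fix $k\ge1$.
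For all large $j$, Lemma~\ref{lem:hide} applies to the references of $\psi$, and the minimum in (iv) is $(k+1)p_j$.
By~\eqref{eq:under} and (iii), $|\sat{\psi}{\s_\beta}|\le\lambda_*p_j$.
By (i), $|\sat{\psi}{\s_\alpha}|\le3\lambda_*p_j/2$.
Therefore
\[
0<\frac{\sat{\psi}{\s_\alpha}}{\deg_\varphi(\s_\alpha)}\le\frac{3}{2(k+1)},
\]
and $k$ is arbitrary.
\end{proof}

\section{Proof of Theorem~\ref{thm:refs}}\label{app:refs}

\begin{proof}
For all $\kappa,\mu,\nu$, the triangle inequality gives
\begin{equation}\label{eq:landmark}
\W(\kappa,\nu)-\W(\kappa,\mu)\ge\W(\mu,\nu)-\|G_\kappa-G_\mu\|_1 .
\end{equation}

(1) If $R$ is dense, then by~\eqref{eq:landmark} the atoms $\target(\kappa)_0$, with $\kappa\in R$, recover $\sm$.

Conversely, assume $\gap(R)=0$.
Let $\mathcal G$ be the closure of $\{G_\kappa:\kappa\in R\}$ in $L^1[0,1]$.
It is compact by Lemma~\ref{lem:classes}, and its elements have non-increasing representatives with values in $[0,1]$.
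Fix $n\ge3$ and a continuous, strictly decreasing $H\colon[0,1]\to[0,1]$.
For $1\le i\le n$, put
\[
I_i=\bigl[\tfrac{i-1}{n},\tfrac in\bigr),\qquad Q_i=I_i\times\bigl[H(\tfrac in),H(\tfrac{i-1}{n})\bigr).
\]
Let $O$ and $E$ be the unions of the rectangles $Q_i$ with odd and with even index.
Choose $\alpha$ such that, on $I_i$, $G_\alpha$ equals $H(\frac{i-1}{n})$ for odd $i$ and $H(\frac in)$ for even $i$.
Choose $\beta$ with the parities exchanged.
Then $Y(\alpha)\setminus Y(\beta)=O$ and $Y(\beta)\setminus Y(\alpha)=E$.
By the assumption and Lemmas~\ref{lem:diagram} and~\ref{lem:sound}(a),
\[
\lambda_*\max\{|O|,|E|\}=\ell_R(\s_\alpha,\s_\beta)\le\lambda_*\sup_Y\bigl|\,|O\cap Y|-|E\cap Y|\,\bigr|,
\]
where $Y$ ranges over the diagrams of members of $R$ and their complements.

By compactness, the value of the supremum is attained by the region under some $G\in\mathcal G$, or by its complement.
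The inequality then forces this region to contain one of $O,E$ and to avoid the other, up to null sets.
Let $1<i<n$.
The region contains one of $Q_i,Q_{i+1}$ and avoids one of $Q_{i-1},Q_i$.
As $G$ is non-increasing, $H(\frac in)\le G\le H(\frac{i-1}{n})$ almost everywhere on $I_i$.
These intervals contribute at most $1/n$ in total to $\|G-H\|_1$, and the two end intervals at most $2/n$.
Letting $n\to\infty$ shows that $H\in\mathcal G$.
Every survival function is an $L^1$-limit of such functions $H$, so $R$ is dense.

(2) Let $R$ consist of one representative of each class in Lemma~\ref{lem:classes}, together with a Dirac distribution of penalty $0$.
The target atom with this last reference recovers the distance at time $0$ exactly.
At positive times, \eqref{eq:landmark} bounds the loss by $2\lambda_*/k$.
As $|R|\le4^k+1$, the upper bound follows.

For the lower bound, let $|R|\le N$, and let $n$ be the least even integer with $N<\frac14e^{n/32}$.
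Then $n=O(\log N)$.
Apply Lemma~\ref{lem:hide} with a single group of $n$ blocks of ratio $1$.
Parts (i) and (ii) give $\gap(R)\ge\lambda_*p_1/2=\lambda_*/(64n)$.
\end{proof}

\end{document}
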